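# WORSE THAN A GUESS: POSTERIOR-MEAN SELECTION OF NORMAL DESIGNS UNDER WORST-CASE SEQUENTIAL ALLOCATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the means of $k$ designs are drawn independently from one normal prior, that replications are normal with a common known variance, and that the design with the largest posterior mean is selected. We ask whether this can be worse than a blind guess, whose integrated probability of correct selection (IPCS) is $1/k$. Under static allocation it cannot. Under sequential allocation it can, and we determine the worst case over all allocation policies for large $k$ and sufficiently large budgets. If the ratio $\kappa$ of sampling variance to prior variance is fixed, the worst-case IPCS is $k^{-1-\kappa+o(1)}$. It is $k^{-\kappa/n_0+o(1)}$ if every design first receives a fixed number $n_0\ge1$ of replications. Taken over all $\kappa$, the worst case is $\exp(-\Theta(k^{2/3}(\log k)^{1/3}))$. If $\kappa$ is large and part of the budget may be left unused, the IPCS can fall below $1/k$ with as few as four designs.

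## 1 INTRODUCTION

A ranking and selection procedure distributes replications among $k$ designs and then names one of them as having the largest mean (Bechhofer et al. 1995). Peng et al. (2013, 2016) treat allocation and selection as a single policy and score it by the IPCS, the probability of correct selection (PCS) averaged over a prior. They show that the design with the largest posterior mean need not be the one most likely to be best, because among three or more designs a large posterior variance can be an advantage. Posterior-mean selection nevertheless remains standard. It maximizes the expected value of the selected design, and it is the final decision of the knowledge-gradient procedure (Frazier et al. 2008).

A sequential allocation policy sets the posterior variances while it watches the posterior means. This suggests a question. Suppose that the designs are alike a priori and that the prior is correct, so a blind guess has IPCS $1/k$. Can the allocation make the largest posterior mean less likely to be correct than that guess, and if so, by how much?

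Earlier work explains why an individual posterior can be unfavorable. Evans et al. (2019) prove that, among three or more independent normal variables with equal means, the chance of being largest increases with the variance. Zhang et al. (2026) and Yang and Zhang (2026) study the asymptotics and the estimation of such winning probabilities. These results concern given distributions. They do not say how often sampling can produce an unfavorable posterior.

The closest results concern fixed means and fixed sample sizes. There, extra replications can lower the PCS (Tong and Wetzell 1979; Peng et al. 2015). With unequal sample sizes and $k\ge3$, the largest sample mean has PCS below $1/k$ at some configurations (Gupta and Miescke 1988). This shortfall disappears on averaging over an i.i.d. prior, as Proposition 1 shows.

For sequential allocation, the posterior is unaffected by the stopping rule (Edwards et al. 1963), and its martingale property limits what optional stopping can achieve (Kadane et al. 1996). Aldous and Shkolnikov (2013) study extremal fluctuations of such martingales in contests. For our question, the only bound we know that covers every allocation is $2^{-(k-1)}$, which follows from the Slepian bound on the posterior PCS (see Branke et al. 2007).

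In this work we answer the question for i.i.d. normal priors and a common known sampling variance. Let $\kappa$ be the ratio of sampling variance to prior variance. The last three rows below are matching upper and lower bounds as $k\to\infty$, for sufficiently large budgets.

| Allocation policies | Worst-case IPCS of posterior-mean selection |
|---|---|
| Static | at least $1/k$ |
| Sequential, fixed $\kappa$, fixed pilot of $n_0\ge1$ replications per design | $k^{-\kappa/n_0+o(1)}$ |
| Sequential, fixed $\kappa$, no pilot | $k^{-1-\kappa+o(1)}$ |
| Sequential, any $\kappa$ | $\exp(-\Theta(k^{2/3}(\log k)^{1/3}))$ |

The optimal selection policy of Peng et al. never falls below $1/k$. Hence, on the same data, it can improve the IPCS by a superpolynomial factor. The second row also gives a threshold: for large $k$, a pilot with $n_0>\kappa$ guarantees that posterior-mean selection beats guessing, and a pilot with $n_0<\kappa$ does not.

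Our extremal policies are tuned to be unfavorable, and we make no claim that standard allocation procedures behave this badly. Their basic step is a familiar one, however: stop sampling a design once it looks good.

Section 2 sets up the model and the baseline bounds. Section 3 treats fixed $\kappa$, and Section 4 treats arbitrary $\kappa$. Section 5 gives an example with four or more designs, and Section 6 concludes.

## 2 PROBLEM FORMULATION

After rescaling, the means $\mu_1,\dots,\mu_k$ are independent $\mathcal N(0,1)$ variables. Given the means, the replications $x_{i,l}$ are independent $\mathcal N(\mu_i,\kappa)$ variables, with $\kappa>0$ known. After $n$ replications, the posterior of $\mu_i$ is $\mathcal N(m_i(n),r_n)$, where

$$m_i(n)\triangleq\frac{x_{i,1}+\dots+x_{i,n}}{n+\kappa},\qquad r_n\triangleq\frac{\kappa}{n+\kappa},\qquad v_n\triangleq1-r_n .$$

An allocation policy $\mathcal A$ with budget $T\ge1$ assigns replications one at a time, each as a function of the data so far. Except in Section 5, it must use the whole budget. Let $T_i$ be the final sample size of design $i$. The policy is *static* if the $T_i$ are fixed in advance. It has a *pilot* of size $n_0\ge0$ if it begins by giving $n_0$ replications to every design.

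Let $[1]$ denote the index of the largest $\mu_i$. For a selection policy $\mathcal D$,

$$\mathrm{IPCS}(\mathcal A,\mathcal D)\triangleq\Pr(\mathcal D=[1]),$$

where the probability is over both the means and the data. The policy $\mathcal D^{pm}$ selects the largest $m_i(T_i)$, with ties going to the smallest index. The optimal policy $\mathcal D^*$ selects the design with the largest posterior probability of being best.

We use two standard consequences of the fact that allocation does not alter the likelihood. First, at any stage the means are conditionally independent, with the posteriors above. Second, suppose that a design with $n$ replications receives a further number of them that is determined by the data so far. Then its posterior mean changes by a conditionally centered normal amount with variance at most $r_n$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, let $\bar\Phi=1-\Phi$, and set $b\triangleq\sqrt{2\log k}$. For $z\ge0$ we have $\bar\Phi(z)\le\frac12e^{-z^2/2}$, and $\log\bar\Phi(z)\sim-z^2/2$ as $z\to\infty$. Thus $\bar\Phi(b)\le1/(2k)$, and for fixed $y\in(0,1)$,

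$$\Pr\big(\max_i\mu_i<yb\big)\le\exp\big(-k^{1-y^2-o(1)}\big).\tag{1}$$

The following representation is classical (see Chernoff 1972).

**Lemma 1** The model can be realized with independent standard Brownian motions $B_1,\dots,B_k$ so that $m_i(n)=B_i(v_n)$ and $\mu_i=B_i(1)$.

*Proof.* The variables are centered and jointly normal. For $n\le n'$, both $\mathrm{Cov}(m_i(n),m_i(n'))$ and $\mathrm{Cov}(m_i(n),\mu_i)$ equal $v_n$. The replications can be recovered from the posterior means. ∎

**Proposition 1**

(i) For every $\mathcal A$, $\mathrm{IPCS}(\mathcal A,\mathcal D^*)\ge1/k$ and $\mathrm{IPCS}(\mathcal A,\mathcal D^{pm})\ge2^{-(k-1)}$.

(ii) For every static $\mathcal A$, $\mathrm{IPCS}(\mathcal A,\mathcal D^{pm})\ge1/k$.

*Proof.* The posterior probabilities of being best sum to one, which gives the first bound. The other two use Harris's inequality, which says that increasing events of independent real variables are nonnegatively correlated (Esary et al. 1967).

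Given the data, the design chosen by $\mathcal D^{pm}$ beats each competitor with probability at least $1/2$. These $k-1$ events are increasing in its mean and decreasing in the other means. Reversing the signs of the latter and applying the inequality completes (i).

Under static allocation, both $\{\mathcal D^{pm}=i\}$ and $\{[1]=i\}$ are increasing in the mean and sampling errors of design $i$, and decreasing in those of the other designs. Hence $\Pr(\mathcal D^{pm}=[1]=i)\ge\Pr(\mathcal D^{pm}=i)/k$. Summing over $i$ gives (ii). ∎

**Remark.** The proof of (ii) applies equally to the largest sample mean when every design is sampled.

## 3 FIXED SAMPLING VARIANCE

In this section $\kappa$ and $n_0$ are fixed while $k$ grows. Define

$$\alpha\triangleq\begin{cases}1+\kappa,&n_0=0,\\ \kappa/n_0,&n_0\ge1.\end{cases}$$

The lower bound comes from a design whose first replications are so large that no later allocation can hide it.

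**Lemma 2** Every allocation policy with a pilot of size $n_0$ satisfies $\mathrm{IPCS}(\mathcal A,\mathcal D^{pm})\ge k^{-\alpha-o(1)}$, uniformly in the policy and the budget.

*Proof.* Put $n=\max(n_0,1)$. Let $E_i$ be the event that $B_i(v_n)\ge b+1$, that $B_i>b$ on $[v_n,1]$, and that $B_j<b$ on $[0,1]$ for every $j\ne i$. By the reflection principle,

$$\Pr(E_i)\ge\bar\Phi\Big(\frac{b+1}{\sqrt{v_n}}\Big)\,(2\Phi(1)-1)\Big(1-\frac1k\Big)^{k-1}=k^{-1-\kappa/n-o(1)} .$$

On $E_i$, design $i$ is best, and it is selected whenever $T_i\ge n$. If $n_0=0$, take $i$ to be the first design sampled. If $n_0\ge1$, add the probabilities of the $k$ disjoint events $E_i$. ∎

The next result shows that an allocation policy can hold the IPCS down to this order.

**Proposition 2** Fix $\kappa>0$ and an integer $n_0\ge0$. For every $\varepsilon>0$ there is a constant $C$ such that, for all large $k$ and all $T\ge Ck$, some policy with budget $T$ and a pilot of size $n_0$ has $\mathrm{IPCS}(\mathcal A,\mathcal D^{pm})\le k^{-\alpha+\varepsilon}$. Consequently, as $k\to\infty$ and $T/k\to\infty$,

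$$\inf_{\mathcal A}\mathrm{IPCS}(\mathcal A,\mathcal D^{pm})=k^{-\alpha+o(1)},$$

where the infimum is over policies with budget $T$ and a pilot of size $n_0$.

*Proof.* The last assertion follows from the first and Lemma 2. If $n_0\ge1$, treat the average of each batch of $n_0$ replications as one replication. This replaces $(\kappa,n_0)$ by $(\kappa/n_0,1)$ and leaves $\alpha$ unchanged, so we may assume $n_0\in\{0,1\}$. The surplus spent in Step 2 need not consist of whole batches.

Fix an integer $J\ge1$ and put $\eta=1/(J+3)$. Choose integers $N\ge n_*\ge1$, independent of $k$, such that

$$r_{n_*}\le\frac{\eta^2}{\alpha+2},\qquad r_N\le\frac{g^2}{9(\alpha+1)},\qquad\text{where } g\triangleq\frac{\eta}{n_*+\kappa}.$$

*Step 1: screening.* For $1\le j\le J$, put $A_j=(j+1)\eta b$, so $A_j\le(1-2\eta)b$. Stage $j$ uses its own predetermined block of at least $k^{(j+2)^2\eta^2}$ designs. It samples each of them until its sample mean exceeds $A_j$ or it has $N$ replications. The policy runs some of these stages in increasing order, as specified in Step 3, and so uses at most $Nk$ replications on them.

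Let $Y$ be the largest replication observed so far, divided by $1+\kappa$. Call stage $j$ *clean* if $Y\le j\eta b$ when it ends. At that moment, a design with $n\ge1$ replications has its first $n-1$ summing to at most $(n-1)A_j$. Therefore

$$m_i(n)\le\frac{(n-1)A_j+(1+\kappa)j\eta b}{n+\kappa}=A_j-\frac{(1+\kappa)\eta b}{n+\kappa}.$$

Unsampled designs have posterior mean zero. So all posterior means are at most $A_j$, and those of designs with fewer than $n_*$ replications are at most $A_j-gb$.

*Step 2: finishing after a clean stage.* Call a design in block $j$ a *decoy* if its first $N$ replications all lie in $[A_j-1,A_j]$. By considering the event $\mu_i\in[A_j-1,A_j]$, we see that for large $k$ this has probability at least $c\,k^{-(j+1)^2\eta^2}$, where $c>0$ depends only on $N$ and $\kappa$. The block therefore lacks a decoy with probability at most $\exp(-ck^{\eta^2})$.

A decoy receives all $N$ replications. Since $r_N\le g/9$, for large $k$ it has

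$$m_i(N)\ge v_N(A_j-1)\ge A_j-1-r_Nb\ge A_j-gb/3 .$$

After the first clean stage, the policy gives the remaining budget to a decoy in that stage's block. If there is no clean stage or no decoy, it spends the remainder arbitrarily.

The decoy's posterior mean falls by more than $gb/3$ with probability at most $k^{-g^2/(9r_N)}\le k^{-\alpha-1}$. Otherwise it stays above $A_j-gb$, so the selected design is one that had at least $n_*$ replications when the stage ended.

Given the data at that moment, each such design has $\mu_i\ge(1-\eta)b$ with probability at most $k^{-\eta^2/r_{n_*}}\le k^{-\alpha-2}$. A union bound and (1) now give

$$\mathrm{IPCS}(\mathcal A,\mathcal D^{pm})\le\Pr(\text{no clean stage})+O(k^{-\alpha-1}).\tag{2}$$

*Step 3: reaching a clean stage.* Each replication is marginally $\mathcal N(0,1+\kappa)$. It exceeds $(1+\kappa)(j-1)\eta b$ with probability at most

$$q_j\triangleq k^{-(1+\kappa)(j-1)^2\eta^2}.$$

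If $n_0=1$, run stage $J$ alone, with all $k$ designs as its block, and take the first replication of every design first. The stage fails to be clean with probability at most

$$Nk\,q_{J+1}=Nk^{1-(1+\kappa)(1-3\eta)^2}.\tag{3}$$

If $n_0=0$, use disjoint blocks of sizes $K_j=\lceil k^{(j+2)^2\eta^2}\rceil$. They fit for large $k$, because $(J+2)\eta<1$. Start with stage 1. After a stage that is not clean, move to stage $\min\{\lceil Y/(\eta b)\rceil,J+1\}$, where $J+1$ means giving up.

Let $\pi_j$ be the probability of visiting stage $j$. A move from $j$ to $j'$ requires a replication in block $j$ above $(1+\kappa)(j'-1)\eta b$. That block is independent of whether stage $j$ is visited. Hence $\pi_1=q_1=1$ and

$$\pi_{j'}\le q_{j'}\sum_{j<j'}NK_j\pi_j,\qquad j'\ge2.$$

By induction, $\pi_{j'}\le q_{j'}\prod_{j<j'}(1+NK_jq_j)$. Since $\kappa>0$, the sum

$$C_\kappa\triangleq\sum_{j\ge1}\big[(j+2)^2-(1+\kappa)(j-1)^2\big]^+$$

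is finite. It follows that

$$\Pr(\text{no clean stage})=\pi_{J+1}\le(3N)^J\,k^{C_\kappa\eta^2-(1+\kappa)(1-3\eta)^2}.\tag{4}$$

As $J\to\infty$, the exponent of $k$ in (3) tends to $-\kappa$ and that in (4) tends to $-1-\kappa$. Fixing $J$ large enough and applying (2) completes the proof. ∎

**Corollary 1** Fix $\kappa$ and $n_0$, and let $k\to\infty$ with $T/k\to\infty$. The ratio of the worst-case IPCS of $\mathcal D^{pm}$ to $1/k$ tends to infinity if $n_0>\kappa$, and to zero if $n_0<\kappa$.

**Remark.** With a pilot, the screening step applies a single early-success threshold to all designs. An outstanding design tends to cross it at once, and its estimate is then heavily shrunk toward the prior mean. A design just under the threshold is sampled at length, is hardly shrunk, and finishes ahead.

## 4 ARBITRARY SAMPLING VARIANCE

When $\kappa$ is large, posterior means move in small steps and can be stopped almost exactly at chosen levels. Define

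$$\Lambda\triangleq k^{2/3}(\log k)^{1/3},\qquad\delta\triangleq\Big(\frac{\log k}{k}\Big)^{2/3},\qquad\text{so that}\quad k\sqrt\delta=\frac{\log k}{\delta}=\Lambda .$$

These scales balance two rare events. A Brownian motion sets a new record during $[1-\delta,1]$ with probability of order $\sqrt\delta$, so all $k$ fail to do so with probability $e^{-\Theta(k\sqrt\delta)}$. A design with posterior variance $\delta$ exceeds its posterior mean by an amount of order $b$ with probability $e^{-\Theta(\log k/\delta)}$. All constants in this section are absolute.

**Lemma 3** There is $c>0$ such that, for all large $k$, all $\kappa\ge k^4$ and all $T\ge2\kappa k^2$, some policy with budget $T$ has $\mathrm{IPCS}(\mathcal A,\mathcal D^{pm})\le e^{-c\Lambda}$.

*Proof.* Put $\eta=\sqrt\delta$ and $N=\lceil\kappa k\rceil$, so that $r_N\le1/k$ and $kN\le T$. Let $n_*$ be the least $n$ with $r_n\le\delta$. Since $r_{n-1}-r_n\le1/\kappa$, we have $r_{n_*}-r_N\ge\delta/2$ for large $k$.

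The designs take turns in cyclic order. Turn $s$ has target $\ell_s=1+s\eta/k$, and turns continue while $\ell_s\le4$. In its turn, a design is sampled until its posterior mean is at least the target or it has $N$ replications in total.

This sweep *halts* at the first turn $s>k$ whose design finishes at or above $\ell_s$ with at least $n_*$ replications. The remaining budget then goes to a *sink*, meaning a design with $N$ replications and a negative posterior mean. If the sweep does not halt or there is no sink, the remainder is spent arbitrarily. We bound four exceptional events.

(a) *Some increment $m_i(n)-m_i(n-1)$ with $n\le N$ is at least $\eta/k$.* Each increment has variance at most $1/\kappa$. Using $\kappa\ge k^4$ and $\delta\ge k^{-2/3}$, the probability is at most

$$kN\exp\Big(-\frac{\kappa\delta}{2k^2}\Big)\le2\kappa^{3/2}\exp(-\kappa^{1/3}/2)\le e^{-k}.$$

Outside this event, all posterior means are below $\ell_{s+1}$ after turn $s$. The design that halts the sweep is then the strict leader, with posterior mean in $[1,5]$.

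(b) *There is no sink after the first $k$ turns.* Design $i$ becomes a sink in its first turn if $B_i<1$ on $[0,1]$ and $B_i(v_N)<0$. This has probability at least $\frac12-2\bar\Phi(1)>\frac16$. So (b) has probability at most $(5/6)^k$.

(c) *The sweep does not halt.* Let $M_i=\max_{t\le v_{n_*}}B_i(t)$, and consider the independent events

$$E_i=\{2\le M_i\le3,\quad M_i-B_i(v_{n_*})\le\eta,\quad B_i(v_N)-B_i(v_{n_*})\ge2\eta\}.$$

The targets of design $i$ are $\eta$ apart. On $E_i$, one of them lies in $(M_i,M_i+\eta]\subset(2,4]$ and belongs to a turn $s>k$. The design cannot meet this target with at most $n_*$ replications, but it meets it with $N$. Thus the sweep halts at that turn or earlier.

By the reflection principle, $(M_i,M_i-B_i(v_{n_*}))$ has density

$$\frac{2(x+y)}{\sqrt{2\pi t^3}}\,e^{-(x+y)^2/(2t)},\qquad x,y>0,$$

where $t=v_{n_*}\in[\frac12,1]$. This density is bounded below on $[2,3]\times[0,1]$. The increment $B_i(v_N)-B_i(v_{n_*})$ is independent of the pair and has variance at least $\eta^2/2$. Hence $\Pr(E_i)\ge c_1\eta$ for some $c_1>0$, and (c) has probability at most $e^{-c_1\Lambda}$.

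(d) *The remaining budget raises the sink's posterior mean by at least one.* This has probability at most $e^{-1/(2r_N)}\le e^{-k/2}$.

Outside (a)–(d), the design that halts the sweep is selected. Condition on the data at the halt, and suppose that this design has posterior mean at most 5. Its posterior variance is at most $\delta$, so its true mean reaches $b/2$ with probability at most

$$\exp\Big(-\frac{(b/2-5)^2}{2\delta}\Big)\le e^{-\Lambda/5}$$

for large $k$. By (1), the best mean is below $b/2$ with probability at most $\exp(-k^{3/4-o(1)})$. Adding the six bounds proves the lemma. ∎

The converse must cover every policy, including those that push leaders back down or repeatedly pause and resume designs. We use two classical results (Revuz and Yor 1999, Theorems V.1.9–1.10 and VI.2.3).

- *Knight's theorem.* Let $Z_1,\dots,Z_d$ be continuous local martingales that start at zero and have zero pairwise covariations. On an extension of the probability space there are independent standard Brownian motions $\beta_1,\dots,\beta_d$ with $Z_p=\beta_p(\langle Z_p\rangle)$.
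- *Lévy's theorem.* For a standard Brownian motion $W$, the drawdown process $\max_{s\le t}W(s)-W(t)$ has the law of $|W|$.

**Lemma 4** There is $C_1$ such that the following holds for all large $k$ and every $\kappa$, $T$ and $\mathcal A$. With probability at least $e^{-C_1\Lambda}$, the design chosen by $\mathcal D^{pm}$ is best or has posterior variance at least $\delta$.

*Proof.* We cut the paths into pieces in a way that depends on the policy, and show that the pieces follow Brownian motions whose joint law does not.

*Step 1: continuous time.* Carry out the $n$th replication of design $i$ by tracing $B_i$ over $[v_{n-1},v_n]$ at unit speed. The policy finishes at time $S=\sum_iv_{T_i}$. After $S$, trace the unused parts of $B_1,\dots,B_k$ in order, ending at time $k$.

Let $t_i(u)$ be the length of $B_i$ traced by time $u$, and put $X_i(u)=B_i(t_i(u))$. Each choice of design depends only on what has already been traced. Hence the $X_i$ are continuous martingales in their joint filtration, with $\langle X_i\rangle=t_i$ and zero pairwise covariations. The final posterior of design $i$ is $\mathcal N(X_i(S),1-t_i(S))$, and $X_i(k)=\mu_i$.

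*Step 2: climbs and free motion.* Set $J=\lceil25b^2/\delta\rceil$ and $a=5b/J$. Then

$$Ja=5b,\qquad Ja^2\le\delta,\qquad J\le50\Lambda+1 .$$

For $0\le j<J$, let $u_j$ be the first time at which some $X_i$ equals $ja$, and let $I_j$ be that design. Here $u_0=0$ and $I_0=1$. *Climb $j$* is the motion of $X_{I_j}$ from $u_j$ until it first leaves $((j-1)a,(j+1)a)$. Let $H_j(u)$ be the displacement accumulated in this climb by time $u$. A climb may never start or never finish.

A design cannot start a higher climb before finishing its present one, so it is in at most one climb at a time. Call the rest of its motion *free*, and let $F_i(u)$ be its accumulated free displacement. Thus

$$X_i=F_i+\sum_{j:\,I_j=i}H_j .\tag{5}$$

The $H_j$ and $F_i$ are obtained by integrating predictable indicators against the $X_i$, and no increment is counted twice. They are therefore martingales with zero pairwise covariations. By Knight's theorem, there are independent standard Brownian motions $U_0,\dots,U_{J-1},W_1,\dots,W_k$ such that

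$$H_j=U_j(\langle H_j\rangle),\qquad F_i=W_i(f_i),\qquad\text{where } f_i\triangleq\langle F_i\rangle\le1 .$$

*Step 3: a favorable event.* Let $D_i$ be the drawdown of $W_i$. Let $G$ be the event that

- every $U_j$ hits $a$ before $-a$, and does so by time $a^2$; and
- for every $i$, we have $|W_i|\le b$ on $[0,1]$ and $D_i\ge2a$ on $[1-2\delta,1]$.

By scaling, each $U_j$ meets its condition with a fixed probability $p>0$. The bound on $|W_i|$ fails with probability at most $4\bar\Phi(b)\le2/k$.

By Lévy's theorem, the bound on $D_i$ fails with probability at most $\Pr(|W(1-2\delta)|<2a+V)$, where $W$ is a standard Brownian motion and

$$V=\max_{1-2\delta\le t\le1}|W(t)-W(1-2\delta)|.$$

The variable $V$ has mean $O(\sqrt\delta)$ and is independent of $W(1-2\delta)$, whose density is bounded. Since $a\le\sqrt\delta$, this failure probability is $O(\sqrt\delta)$. By independence,

$$\Pr(G)\ge p^J\big(1-O(\sqrt\delta)\big)^k\ge e^{-C_1\Lambda}.$$

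*Step 4: consequences of $G$.* On $G$, every finished climb ends at its upper level. Every climb, finished or not, uses at most $a^2$ of its design's traced length. Hence

$$t_i\le f_i+\delta .\tag{6}$$

Each climb of design $i$ starts at a running maximum of $X_i$, and each finished climb ends at one. By induction over these climbs, the drawdown of $X_i$ equals $D_i(f_i)$ outside climbs, while $D_i(f_i)=0$ during climbs. At all times, therefore,

$$D_i(f_i(u))\le\max_{u'\le u}X_i(u')-X_i(u).\tag{7}$$

Suppose first that no design reaches $Ja$ by time $S$. Let $j$ be the largest index with $u_j\le S$. No design has reached $(j+1)a$, so climb $j$ is unfinished and $X_{I_j}(S)>(j-1)a$. The selected design $L$ is thus above $(j-1)a$ and has never reached $(j+1)a$. By (7), $D_L(f_L(S))<2a$, which on $G$ forces $f_L(S)<1-2\delta$. By (6), its posterior variance is at least $\delta$.

Suppose instead that some design $I$ reaches $Ja=5b$ at a time $u\le S$. By then all $J$ climbs have started, and all climbs of $I$ have finished. Let $\nu_i$ be the number of climbs assigned to design $i$, so that $\sum_i\nu_ia=5b$.

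By (5), $X_i\le b+\nu_ia$ at all times. Taking $i=I$ gives $\nu_Ia\ge4b$. Every other design therefore has $\nu_ia\le b$ and never exceeds $2b$. From time $u$ onward, (5) gives $X_I\ge\nu_Ia-b\ge3b$. So $I$ leads both at time $S$ and at time $k$, which means that it is selected and is best. ∎

**Proposition 3** There are absolute constants $c,C>0$ such that, for all large $k$,

$$\exp\big(-Ck^{2/3}(\log k)^{1/3}\big)\le\inf_{\kappa,\,T,\,\mathcal A}\mathrm{IPCS}(\mathcal A,\mathcal D^{pm})\le\exp\big(-ck^{2/3}(\log k)^{1/3}\big).$$

*Proof.* Lemma 3 gives the upper bound. For the lower bound, let $E$ be the event that the selected design has posterior variance at least $\delta$. Condition on data for which $E$ holds, and let $m$ be the largest posterior mean.

The selected design's true mean exceeds $m+b$ with probability at least $\bar\Phi(b/\sqrt\delta)$. Independently, each other mean exceeds $m+b$ with probability at most $\bar\Phi(b)\le1/(2k)$. The selection is thus correct with conditional probability at least

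$$\lambda\triangleq\tfrac12\bar\Phi(b/\sqrt\delta)=e^{-(1+o(1))\Lambda}.$$

So $\Pr(E)\le\mathrm{IPCS}/\lambda$. Lemma 4 now gives

$$e^{-C_1\Lambda}\le\mathrm{IPCS}+\Pr(E)\le(1+1/\lambda)\,\mathrm{IPCS},$$

which is the required bound. ∎

## 5 EXAMPLE WITH FEW DESIGNS

The preceding results are asymptotic in $k$. We now fix $k$ and allow the policy to leave part of its budget unused. Given $h,\varepsilon>0$, sample each design separately until $m_i(n)\ge h+\varepsilon v_n$ or $n=\lceil\kappa^2\rceil$.

Let $\tau_i$ be the first time at which $B_i$ hits $h$. Among the designs with $\tau_i<1$, let $L_h$ be the one with the largest $\tau_i$. If there is none, set $L_h=[1]$.

Brownian motion crosses a line immediately after first hitting it. Hence, as $\kappa\to\infty$, the final posterior means converge almost surely to $B_i(\min(\tau_i^\varepsilon,1))$, where $\tau_i^\varepsilon$ is the hitting time of the line $h+\varepsilon t$. These limits are almost surely distinct. As $\varepsilon\to0$ we have $\tau_i^\varepsilon\to\tau_i$, and the largest limit eventually belongs to $L_h$. By bounded convergence,

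$$\lim_{\varepsilon\to0}\lim_{\kappa\to\infty}\mathrm{IPCS}(\mathcal A,\mathcal D^{pm})=\Pr(L_h=[1]).\tag{8}$$

**Lemma 5** Fix $k\ge2$, and let $e_k$ be the expected maximum of $k$ independent standard normal variables. As $h\to0$, $\Pr(L_h=[1])=1/k+d_kh+o(h)$, where

$$d_k\triangleq-e_k+\frac{k}{k-1}\left(\sqrt{\frac2\pi}-2k\int_0^\infty z\,\phi(z)\,\bar\Phi(z)^{k-1}\,dz\right).$$

*Proof.* Put $s_i=\min(\tau_i,1)$, and let $s'$ be the second largest of these times. Since $\Pr(s_i>t)\le h/\sqrt t$,

$$E[s']\le\int_0^1\min(1,k^2h^2/t)\,dt=o(h).$$

Given the stopped paths, the means are independent, with $\mu_i\sim\mathcal N(B_i(s_i),1-s_i)$. This law is within $O(s_i)$ of $\mathcal N(h,1)$ in total variation. Let $Q_i$ be the conditional expectation of $\Phi(\mu_i-h)^{k-1}$, and define

$$\psi_i=\begin{cases}Q_i-1/k,&\tau_i<1,\\ (1-Q_i)/(k-1)-1/k,&\tau_i\ge1.\end{cases}$$

Then $|\psi_i|=O(s_i)$.

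Suppose that $s'<1$, and let $R$ be the design with the largest $s_i$. Replace the posteriors of all other designs by $\mathcal N(h,1)$. This changes the conditional probability that $L_h$ is best by $O(s')$. It makes that probability exactly $1/k+\psi_R$, because $L_h=R$ if $\tau_R<1$ and $L_h\ne R$ otherwise.

The true conditional probability is therefore $1/k+\sum_i\psi_i+O(s')$, and this holds trivially when $s'=1$. Taking expectations,

$$\Pr(L_h=[1])=\frac1k+k\left(E[Q_1]-\frac1k+E\Big[\frac{1-kQ_1}{k-1};\ \tau_1\ge1\Big]\right)+o(h).$$

For the first expectation,

$$E[Q_1]=\int\Phi(z)^{k-1}\phi(z+h)\,dz=\frac1k-\frac{he_k}{k}+o(h).$$

On $\{\tau_1\ge1\}$, the variable $z=h-B_1(1)>0$ has density $\phi(z-h)-\phi(z+h)$, which equals $2hz\phi(z)+o(h)$ in $L^1$. On that event $Q_1=\bar\Phi(z)^{k-1}$. Substitution gives the formula. ∎

**Proposition 4** Let $k\ge4$. For all sufficiently large $\kappa$, some allocation policy with a finite budget, which it need not exhaust, has $\mathrm{IPCS}(\mathcal A,\mathcal D^{pm})<1/k$.

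*Proof.* By (8) and Lemma 5, it suffices to show that $d_k<0$. Put $\theta=\arctan\sqrt2$, and recall that $e_4=6\theta/\pi^{3/2}=1.0293\ldots$. For $k\ge5$,

$$d_k\le-e_4+\tfrac54\sqrt{2/\pi}<-1.029+0.998<0 .$$

For $k=4$, integration by parts gives

$$\int_0^\infty z\phi\,\bar\Phi^3\,dz=\frac{\phi(0)}8-3\int_0^\infty\phi^2\,\bar\Phi^2\,dz=\frac{\phi(0)}8-\frac3{2\sqrt\pi}\Pr\big(0<Y<\min(Z_1,Z_2)\big),$$

where $Y\sim\mathcal N(0,\frac12)$ and $Z_1,Z_2\sim\mathcal N(0,1)$ are independent. The vector $(Y,Z_1-Y,Z_2-Y)$ has correlations $-1/\sqrt3$, $-1/\sqrt3$ and $1/3$. Its orthant probability is

$$\frac18+\frac{\arcsin(1/3)-2\arcsin(1/\sqrt3)}{4\pi}=\frac\theta\pi-\frac14 .$$

Therefore

$$d_4=\frac1{\sqrt\pi}\Big(\frac{10\theta}{\pi}+\frac{2\sqrt2}3-4\Big)<\frac{3.041+0.943-4}{\sqrt\pi}<0 .\qquad∎$$

**Remark.** By Proposition 1(i), two designs are never enough. For three designs $d_3\approx0.225$ is positive, so this argument fails, and we do not know whether another policy succeeds.

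## 6 CONCLUSION

With a correct i.i.d. normal prior and a common known sampling variance, posterior-mean selection is at least as good as guessing under every static allocation. Sequential allocation removes that guarantee. For many designs and large budgets, the worst-case IPCS is polynomial in $k$ at a fixed noise level, with an exponent determined by the noise and the pilot size. Over all noise levels it is $\exp(-\Theta(k^{2/3}(\log k)^{1/3}))$.

The guarantee is restored by the optimal selection policy of Peng et al. (2013), or, for large $k$, by a pilot of more than $\kappa$ replications per design. The sharp constant in Proposition 3, the boundary case $n_0=\kappa$, and the case of three designs remain open.
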